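\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\LDM}{\mathcal L_{\rm DM}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\avg}{\frac1{2\pi}\int_0^{2\pi}}

\title{Aligning Flow Divergence under General Couplings:\\
Exact Single-Time Velocity Losses Fail, a Stop-Gradient Succeeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

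\begin{document}
\maketitle

\begin{abstract}
Flow matching recovers the correct vector field at its optimum, but a small excess loss leaves the divergence, and hence the generated density, uncontrolled. We prove that this defect is shared by every loss that uses one pair of endpoints and the vector field at one time, and that is minimized by the marginal field for every coupling. The result holds for straight paths from a Gaussian source in dimension at least two, and for Gaussian bridges in every dimension. The loss need not be smooth, convex, or local in space. Already for two independent Gaussians, fields of arbitrarily small excess risk have total variation (TV) error arbitrarily close to one. The reason is that the optimal risk must solve a wave equation. We then show that the stop-gradient, which Huang et al.\ use to make divergence matching cheaper, escapes this obstruction. Its mean update vanishes at the marginal field whatever the coupling. In function space it drives the divergence residual by a damped heat equation, which gives a dimension-free TV bound. For linear models we prove a finite-sample TV bound and, in dimension at least two, find the exact stability threshold for the divergence weight. Finally, for each loss of the above kind with unique minimizers, we construct a one-parameter model on which minimizing the loss gives TV error near one, while stop-gradient training gives TV error near zero.
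\end{abstract}

\section{Introduction}

Flow matching (FM) trains a continuous normalizing flow by regression \citep{lipman,liu,albergo}. One draws endpoints $(X_0,X_1)$ from a coupling $\pi$, joins them by a path $X_t$ with velocity $U_t$, and minimizes $\E|v_t(X_t)-U_t|^2$. The minimizer is the marginal field $u_t(x)=\E[U_t\mid X_t=x]$, which transports the density $p_t$ of $X_t$. This is true for every coupling, a property that we call \emph{exactness}. It is why one loss serves for minibatch optimal transport \citep{pooladian}, rectification \citep{liu}, and Schr\"odinger bridges \citep{tong}.

Exactness concerns only the optimum. Away from it, the accuracy of the generated law $\hat p_1$ also depends on the divergence of the error $e_t=v_t-u_t$. With $s_t=\nabla\log p_t$, define the residual
\begin{equation}\label{eq:r}
r_t:=\frac{\dv(p_te_t)}{p_t}=\dv e_t+e_t\cdot s_t,
\qquad \LDM(v):=\E_{t,p_t}|r_t| .
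\end{equation}
\citet{huang} prove that $\TV(p_1,\hat p_1)\le\frac12\LDM(v)$. Since $\LDM$ is intractable, they add a conditional upper bound for it to the FM loss and call the result flow and divergence matching (FDM). In an appendix they square the new term and stop the gradient through part of it, in order to save computation. They leave open how to choose its weight and how the method behaves for bridges.

Behind that work lies a basic question: \emph{can simulation-free training control the divergence and remain exact?} We show that, for general couplings, the answer depends on whether the training rule has to be the gradient of a loss. The stop-gradient turns out to achieve something that a very large class of losses cannot.

\subsection{Our Contribution}

\begin{itemize}
\item We prove that no exact single-time loss controls the TV error (Theorem~\ref{thm:nogo}). Such a loss may be any measurable, integrable functional of one endpoint pair and the whole field $v_t$ at one time. The theorem covers straight paths from a Gaussian source for $d\ge2$, and Gaussian bridges for $d\ge1$. Exactness forces a wave equation on the optimal risk (Proposition~\ref{prop:wave}). As a result, the phase-averaged cost of a small oscillation is bounded independently of its frequency.

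\item We identify the mean update of squared FDM with the stop-gradient, and give an estimator of it that needs no conditional density (Proposition~\ref{prop:mean}). In function space, training makes $p_tr_t$ solve a damped heat equation. The resulting TV bound does not depend on the dimension or on derivative bounds for the initial field, and it tolerates errors in the updates (Theorem~\ref{thm:heat}).

\item For $d\ge2$, the update with divergence weight $\lambda$ is stable on all well-specified linear models if and only if $\lambda|s_t|^2\le4$ on the region where the features may live. Its worst-case control of the residual is strongest at half this threshold (Theorem~\ref{thm:weight}). We also bound the TV error after $n$ stochastic updates of a linear model, which may be misspecified (Theorem~\ref{thm:sgd}).

\item We separate the two approaches on the same model and the same data. For every strictly exact single-time loss there is a one-parameter model on which the loss selects a field with TV error near one, while stop-gradient training reaches TV error near zero (Theorem~\ref{thm:sep}).
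\end{itemize}

\subsection{Some Additional Related Works}

It is known that a small velocity error does not imply a small density error. The oscillating fields $k^{-1}\sin kx$ appear in \citet{delellis}, and counterexamples for generative flows are given by \citet{li} and \citet{zhou}. Positive results assume an accurate Jacobian \citep{li} or bounded derivatives of the estimate \citep{hhl}, and \citet{cont} recommends derivative penalties. These works concern the mean-square error. Our fields are the familiar oscillations; what is new is that they defeat every exact single-time loss.

For the independent Gaussian coupling, the velocity determines the score, and exact losses involving derivatives do exist \citep{meng}. \citet{lu} use frozen lower-order estimates in higher-order score matching, which is the source of the stop-gradient in FDM. More recently, \citet{ouyang} regress the divergence for likelihood evaluation, and \citet{flux} match the divergence of a stationary probability flux.

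Our negative result belongs to the theory of elicitation. Pointwise losses minimized by a mean are Bregman losses \citep{savage,banerjee}, a fact used in generative modeling by \citet{gm}. Constraining a loss through the symmetry of mixed derivatives is the idea of \citet{osband}. \citet{fz} use it to show that certain smooth finite-dimensional losses must be separable. We follow this idea, but our predictions are entire vector fields and our losses have no regularity. We replace differentiation of the loss by an envelope argument \citep{ms}, and conclude with the mean value theorem of \citet{asg}. Our analysis of linear models parallels that of temporal-difference learning \citep{baird,tvr} and uses a standard estimate for projected stochastic steps \citep{njls}.

\subsection{Organization}

Section~\ref{sec:fm} fixes the setting. Section~\ref{sec:loss} treats exact losses, and Section~\ref{sec:sg} treats the stop-gradient. The proofs are in Appendix~\ref{app}.

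\section{Flow Matching with General Couplings}\label{sec:fm}

Let $(X_0,X_1)\sim\pi$, and let $Z\sim\cN(0,I_d)$ be independent of this pair. We consider
\begin{equation}\label{eq:path}
X_t=(1-t)X_0+tX_1+\gamma_tZ,\qquad U_t=X_1-X_0+\dot\gamma_tZ .
\end{equation}
Either $\gamma\equiv0$ (\emph{straight paths}) or $\gamma>0$ on $(0,1)$ (\emph{Gaussian bridges}). We assume that $\gamma^2\in C^1[0,1]$ and $\int_0^1\E|U_t|\,dt<\infty$. Brownian bridges have $\gamma_t^2\propto t(1-t)$. The optimal transport path of \citet{lipman} is the case $X_0=0$, $\gamma_t=1-(1-\sigma_{\min})t$.

The density $p_t$ and the flux $p_tu_t$ are linear in $\pi$, so they also make sense for signed measures. For functions of $(t,x)$, the symbol $\E$ averages over $t\sim U[0,1]$ and $x\sim p_t$. We write $x^{(i)}$ for the coordinates of $x$ and $n_1$ for the first basis vector.

Whenever we discuss a generated law or a training rule, we assume that $p$ is positive and $C^1$ on $[0,1]\times\R^d$ and that $u$ is regular. A field $v$ is \emph{regular} if it is measurable in $t$ and $C^1$ in $x$, if $v$ and $\nabla v$ are locally bounded on $[0,1]\times\R^d$, and if $\E|v|<\infty$. The law $\hat p_1$ is obtained by running $v$ from $p_0$. Trajectories that escape to infinity are sent to an extra point, so they count as errors.

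\begin{lemma}[\citealp{huang}, extended to allow escape]\label{lem:tv}
Every regular field satisfies $\TV(p_1,\hat p_1)\le\frac12\LDM(v)$.
\end{lemma}

All our counterexamples use the coupling $\pi_*=\cN(0,I)\otimes\cN(0,I)$. For it,
\begin{equation}\label{eq:base}
p_t=\cN(0,\sigma_t^2I),\quad u_t(x)=\frac{\dot\sigma_t}{\sigma_t}x,\quad
\sigma_t^2=b_t^2+\gamma_t^2,\quad b_t^2=(1-t)^2+t^2 .
\end{equation}

\section{Error Analysis for Exact Losses}\label{sec:loss}

\subsection{Exact Single-Time Losses}

We work in either of two settings, each with its class of \emph{admissible} couplings.
\begin{itemize}
\item[(I)] Straight paths, $d\ge2$. A coupling is admissible if its first marginal is $\cN(0,I)$ and its density relative to $\pi_*$ is smooth with values in $[1/2,2]$.
\item[(II)] Gaussian bridges, $d\ge1$. A coupling is admissible if $\E\exp(c|X_0|^2+c|X_1|^2)<\infty$ for some $c>0$.
\end{itemize}
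Let $\cV$ be the space of smooth vector fields on $\R^d$ with bounded first derivatives, with the topology of locally uniform convergence of all derivatives.

\begin{definition}\label{def:loss}
A \emph{single-time loss} is a real Borel function $\ell_t(w;x_0,x_1)$ of $t\in(0,1)$, $w\in\cV$, and $(x_0,x_1)$ that, for each $t$ and $w$, is integrable under every admissible coupling. Its risk is
\[
\cR_t(w,\pi)=\int\ell_t(w;x_0,x_1)\,d\pi .
\]
The loss is \emph{exact} if, for every $t$ and every admissible $\pi$ whose marginal field $u_t$ lies in $\cV$, that field minimizes $\cR_t(\cdot,\pi)$. It is \emph{strictly exact} if this minimizer is unique.
\end{definition}

Auxiliary randomness, such as $Z$ or a trace probe, is averaged inside $\ell_t$. The loss may evaluate the field and its derivatives of any order at any number of points. A loss that is exact on a larger class of couplings is also exact in our sense.

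\subsection{PDE for the Optimal Risk}

Many couplings have the same marginal field and different densities. An exact loss must be minimized by that field for all of them. The next proposition turns this requirement into a PDE. We extend $\cR_t$ linearly to the span of the admissible couplings.

\begin{proposition}\label{prop:wave}
Fix an exact loss and a time $t$, and write $\cR=\cR_t$. Let $u,f_0,f_1,f_2\in\cV$, and put $u_\theta=u+\sum_{j=0}^2\theta_jf_j$ for $|\theta|<a$. Let $\alpha_i,\nu_{ij}$, $0\le i,j\le2$, lie in the span of the admissible couplings and satisfy
\begin{equation}\label{eq:sym}
\nu_{ij}=\nu_{ji},\qquad \nu_{00}=\nu_{11}+\nu_{22}.
\end{equation}
Put $\mu_i(\theta)=\alpha_i+\sum_j\theta_j\nu_{ij}$. Suppose that, for some $\beta>0$ and all $|\theta|<a$, each of
\begin{equation}\label{eq:three}
\mu_0(\theta),\qquad \mu_0(\theta)+\beta\mu_1(\theta),\qquad \mu_0(\theta)+\beta\mu_2(\theta)
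\end{equation}
is a positive multiple of an admissible coupling with marginal field $u_\theta$ at time $t$. Then
\[
g(\theta):=\cR(u,\mu_0(\theta))-\cR(u_\theta,\mu_0(\theta))
\]
is convex and solves
\begin{equation}\label{eq:wave}
\partial_0^2g=\partial_1^2g+\partial_2^2g
\end{equation}
in the sense of distributions. Moreover, for $0<\rho<a/2$,
\begin{equation}\label{eq:mean}
\avg\big[\cR(u_{(0,\rho\sin\varphi,\rho\cos\varphi)},\alpha_0)-\cR(u,\alpha_0)\big]d\varphi
\le\avg g(2\rho\cos\varphi,0,0)\,d\varphi .
\end{equation}
\end{proposition}

We apply this with $f_0,f_1,f_2$ proportional to $1$, $\cos kx^{(1)}$, and $\sin kx^{(1)}$. The second identity in \eqref{eq:sym} then comes from $\cos^2+\sin^2=1$. The left side of \eqref{eq:mean} is the cost of an oscillation of frequency $k$, while the right side involves no oscillation.

\subsection{Failure of the Error Bound}

Fix an envelope $H$ as follows. In setting (I), let $H(\xi)=\prod_iH_i(\xi^{(i)})$, where $H_i\in C_c^\infty(\R)$, $|H_i|\le1$, and $H_2$ is odd. In setting (II), let $H\equiv1$. For a function $F$ of one variable, define a perturbation of \eqref{eq:base} and its excess risk by
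\begin{equation}\label{eq:pert}
u_t^F(x)=u_t(x)+\sigma_tH(x/\sigma_t)F(x^{(1)}/\sigma_t)\,n_1,\qquad
\Delta_t(F)=\cR_t(u_t^F,\pi_*)-\cR_t(u_t,\pi_*).
\end{equation}

\begin{proposition}\label{prop:blind}
In either setting, every exact loss has the following properties for $t\in[1/4,3/4]$.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{\rho\downarrow0}\ \sup_{\omega\ge1}\ \avg\Delta_t\big(\rho\sin(\omega\,\cdot+\varphi)\big)\,d\varphi=0$.
\item[(b)] On constant functions, $c\mapsto\Delta_t(c)$ is nondecreasing on $[0,c_0]$, where $c_0>0$ does not depend on $t$.
\end{itemize}
\end{proposition}

An oscillation of amplitude $\rho$ and frequency $\omega$ compresses mass at rate $\rho\omega$. This leads to our main negative result.

\begin{theorem}\label{thm:nogo}
In either setting, take any exact single-time loss and any $\eta>0$. For the coupling $\pi_*$ there is a regular field $v$ with $v_t\in\cV$ and $|v-u|\le\eta$ such that
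\[
\int_0^1\big[\cR_t(v_t,\pi_*)-\cR_t(u_t,\pi_*)\big]dt\le\eta
\qquad\text{and}\qquad
\TV(p_1,\hat p_1)\ge1-\eta .
\]
\end{theorem}

\begin{remark}
On Gaussian bridges, the FDM objective is not exact for any positive divergence weight. By Jensen's inequality its divergence term is at least $\E_{p_t}|r_t|$. For the fields in Proposition~\ref{prop:blind}(a), this tends to infinity with $\omega$ at any fixed $\rho>0$, uniformly in $\varphi$. The same argument applies to the squared objective without the stop-gradient.
\end{remark}

\begin{remark}\label{rem:scope}
The restrictions in Definition~\ref{def:loss} matter. Maximum likelihood controls TV, but it uses the field at all times. The loss of \citet{meng} is designed for the independent Gaussian coupling only. Theorem~\ref{thm:nogo} also makes no claim about biased losses, losses that combine several endpoint pairs, or losses that train an additional score network.
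\end{remark}

\section{Divergence Matching with a Stop-Gradient}\label{sec:sg}

\subsection{The Mean Update}

For a Gaussian bridge, let $u^c$ and $s^c$ be the vector field and the score conditional on $(X_0,X_1)$. The squared FDM objective with a frozen copy $\bar v$ of the model is
\begin{equation}\label{eq:F}
\mathcal F(v;\bar v)=\E\Big[|v-u^c|^2+\lambda\big(\dv v-\dv u^c+(\bar v-u^c)\cdot s^c\big)^2\Big].
\end{equation}
Here the expectation includes the endpoints, and $\lambda$ is the ratio $\lambda_2/\lambda_1$ of \citet{huang}. Stop-gradient training differentiates $\frac12\mathcal F$ in $v$ and then sets $\bar v=v$. In a direction $w$, one sample gives
\begin{equation}\label{eq:est1}
(v-u^c)\cdot w+\lambda\,r^c\,\dv w,\qquad r^c=\dv(v-u^c)+(v-u^c)\cdot s^c .
\end{equation}
Straight paths have no such conditional score. For all paths \eqref{eq:path} we can instead use
\begin{equation}\label{eq:est2}
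\big(v_t(X_t)-U_t\big)\cdot\big(w_t-\lambda\nabla(\dv w_t)\big)(X_t).
\end{equation}

\begin{proposition}\label{prop:mean}
Let $v$ be regular with $\LDM(v)<\infty$, and let $w$ be bounded together with its first two spatial derivatives. Then \eqref{eq:est2}, and \eqref{eq:est1} whenever it is integrable, have mean
\begin{equation}\label{eq:B}
B(e,w)=\E\big[e\cdot w+\lambda\,r\,\dv w\big].
\end{equation}
The weight $\lambda$ may be a bounded function of $t$.
\end{proposition}

The mean update therefore vanishes at $v=u$, whatever the coupling. It also contains the marginal residual $r$, although it never evaluates it. This does not contradict Section~\ref{sec:loss}: the bilinear form $B$ is not symmetric in general, so the update is not the gradient of a risk.

\subsection{PDE for the Training Dynamics}

Let $\lambda>0$ be constant. Integration by parts gives $B(e,w)=\E[\cG(v)\cdot w]$, where $\cG(v)=e-\lambda\nabla(pr)/p$. Training an unconstrained model in the geometry of $L^2(p)$ is the evolution
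\[
\partial_\tau v^\tau=-\cG(v^\tau)+\xi^\tau ,
\]
where $\tau$ is the training time and $\xi^\tau$ is an arbitrary error in the update. In terms of the flux error $J^\tau=p\,(v^\tau-u)$, it reads
\begin{equation}\label{eq:J}
\partial_\tau J=-J+\lambda\nabla(\dv J)+p\,\xi .
\end{equation}
The coupling has disappeared from the operator. Taking the divergence shows that $pr=\dv J$ solves a damped heat equation.

\begin{theorem}\label{thm:heat}
Let $\tau\mapsto J^\tau$ be continuous in $L^1([0,1]\times\R^d)$ and solve \eqref{eq:J} in distributions, with $\E|\xi^\tau|\le\delta$ for all $\tau$. Then, for $\tau>0$,
\begin{equation}\label{eq:heat}
\LDM(v^\tau)\le\frac{e^{-\tau}}{\sqrt{\pi\lambda\tau}}\,\E|v^0-u|+\frac{\delta}{\sqrt\lambda}.
\end{equation}
If $v^\tau$ is regular, its TV error is at most half of this bound. In particular, every regular field with $p\,\cG(v)\in L^1$ satisfies
\begin{equation}\label{eq:cert}
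\TV(p_1,\hat p_1)\le\frac{\E|\cG(v)|}{2\sqrt\lambda}.
\end{equation}
\end{theorem}

For plain FM, which is the case $\lambda=0$, unperturbed training gives $v^\tau-u=e^{-\tau}(v^0-u)$. An initial oscillation of high enough frequency then keeps the TV error near one at any prescribed $\tau$.

\begin{remark}
\citet{huang} estimate both factors of $r^c\,\dv w$ with one Gaussian probe $\varepsilon$. Since
\[
\E[(\varepsilon^\top M\varepsilon)(\varepsilon^\top N\varepsilon)]=\operatorname{tr}M\operatorname{tr}N+\operatorname{tr}(MN)+\operatorname{tr}(MN^\top),
\]
this replaces $\nabla(\dv J)$ in \eqref{eq:J} by $\Delta J+2\nabla(\dv J)$. The equation for $\dv J$, and hence \eqref{eq:heat}, then holds with $3\lambda$ in place of $\lambda$. The results below concern \eqref{eq:B}, which corresponds to exact traces or to two independent probes.
\end{remark}

\subsection{Choosing the Weight}

Restricting the dynamics to a parametric model can destroy stability. The next theorem says exactly when. From now on $\lambda_t>0$ may depend continuously on $t\in[0,1]$.

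\begin{theorem}\label{thm:weight}
Let $d\ge2$, and let $O\subset(0,1)\times\R^d$ be open and nonempty. Then
\begin{equation}\label{eq:coef}
\inf_{e\in C_c^1(O;\R^d),\ r\not\equiv0}\ \frac{B(e,e)}{\E\,r^2}
=\inf_{(t,x)\in O}\ \lambda_t\Big(1-\frac{\lambda_t|s_t(x)|^2}{4}\Big).
\end{equation}
Consider models $v_\theta=u+\sum_j\theta_jw_j$ with $w_j\in C_c^1(O;\R^d)$, trained by $\dot\theta_j=-B(v_\theta-u,w_j)$. If $\lambda_t|s_t|^2\le4$ on $O$, then $|\theta|$ is nonincreasing in every such model. Otherwise there is a model with one feature in which every nonzero $\theta$ grows exponentially.
\end{theorem}

Let $S_t\in(0,\infty)$ be the supremum of $|s_t|$ over the relevant region at time $t$. The coefficient $\lambda_t(1-\lambda_tS_t^2/4)$ is largest at
\[
\lambda_t^*=2/S_t^2 ,
\]
and this is the sense in which $\lambda_t^*$ is optimal. For Gaussian bridges, $s_t(X_t)=-\E[Z\mid X_t]/\gamma_t$, which suggests $\lambda_t\approx2\gamma_t^2/d$. The factor $d$ cannot be avoided in general. If the endpoints lie in a subspace of dimension $k$, then $\gamma_t^2|s_t(X_t)|^2$ is at least a $\chi^2_{d-k}$ variable.

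\subsection{Finite-Sample Bound and Separation}

The score is usually unbounded, but the region beyond the threshold contributes only a tail term. Let $v_\theta=v_{\rm base}+\sum_{j=1}^m\theta_jw_j$, where $v_{\rm base}$ is regular and each $w_j$ is bounded with its first two spatial derivatives. Let $\Theta\subset\R^m$ be compact and convex with diameter $D$. Write $e_\theta$ and $r_\theta$ for the error and the residual of $v_\theta$.

Starting from any $\theta_1\in\Theta$, step $k$ draws a fresh sample and evaluates \eqref{eq:est1} or \eqref{eq:est2} on the features to form $g_k\in\R^m$. Assume that $\E[|g_k|^2\mid\theta_k]\le G^2$, and set
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\operatorname{Proj}_\Theta\Big(\theta_k-\frac{D}{G\sqrt n}\,g_k\Big),\qquad
\bar\theta=\frac1n\sum_{k=1}^n\theta_k .
\end{equation}

\begin{theorem}\label{thm:sgd}
Suppose that $e_\theta$, $\dv e_\theta$, and $r_\theta$ are square integrable for all $\theta\in\Theta$. Then the law generated by $v_{\bar\theta}$ satisfies
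\[
\E\,\TV(p_1,\hat p_1)^2\le
\Big(\int_0^1\frac{dt}{\lambda_t}\Big)
\Big(\inf_{\theta\in\Theta}\E\big[|e_\theta|^2+3\lambda(\dv e_\theta)^2\big]+\frac{DG}{\sqrt n}+\zeta\Big),
\]
where the expectation on the left is over the samples and $\zeta=\sup_{\theta\in\Theta}\E[(\lambda|s|^2-2)_+|e_\theta|^2]$. For a Gaussian bridge with $\gamma>0$ on $[0,1]$, the choice
\[
\lambda_t=\frac{2\gamma_t^2}{(\sqrt d+\kappa)^2},\qquad\kappa\ge0,
\]
gives $\zeta\le12e^{-\kappa^2/4}\sup_\theta(\E|e_\theta|^4)^{1/2}$, whatever the coupling.
\end{theorem}

Theorems~\ref{thm:nogo} and~\ref{thm:sgd} measure success in different ways. Our last result compares the two approaches directly.

\begin{theorem}\label{thm:sep}
In either setting of Section~\ref{sec:loss}, take a strictly exact single-time loss, a constant $\lambda>0$, and $\eta>0$. For the coupling $\pi_*$ there is a model $v_\theta=(1-\theta)v_{\rm g}+\theta v_{\rm b}$, $\theta\in[0,1]$, with the following properties.
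\begin{itemize}
\item[(a)] Every member whose time-integrated excess risk is at most that of $v_{\rm b}$ has TV error at least $1-\eta$. This includes every minimizer.
\item[(b)] The output of \eqref{eq:sgd} has expected TV error at most $\eta$ for all sufficiently large $n$.
\end{itemize}
\end{theorem}

\section{Concluding Remarks}

In our two settings, a single-time loss of the velocity cannot both be exact and control the TV error. The stop-gradient update achieves both, at the price of a stability threshold on its weight. Our convergence results cover function space and linear models. We have not proved convergence for deep networks, and we report no experiments. It also remains to determine whether Theorem~\ref{thm:nogo} extends to losses that use time derivatives of the field.

\appendix
\section{Missing Proofs}\label{app}

\subsection{The TV Bound}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
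Assume $\LDM(v)<\infty$. For almost every $t$, both $p_te_t$ and its divergence are integrable, so $\int p_tr_t\,dx=0$.

Let $\phi_t$ be the maximal flow of $v$, and put $q_t(x)=p_t(\phi_t(x))\det\nabla\phi_t(x)$. The continuity equation gives $\partial_tp+\dv(pv)=pr$. By Liouville's formula,
\[
\partial_tq_t=(p_tr_t)(\phi_t)\det\nabla\phi_t .
\]
Let $A(x)$ be the integral of the negative part of this expression over the lifetime of $x$. Then $q_t\ge p_0-A$. Since each $\phi_t$ is injective,
\[
\int A\,dx\le\int_0^1\!\!\int(p_tr_t)_-\,dx\,dt=\tfrac12\LDM(v).
\]

If $x$ escapes, then $\int|v_t(\phi_t(x))|\,dt=\infty$. On the other hand, $\iint|v_t(\phi_t)|q_t\,dt\,dx\le\E|v|<\infty$. Hence $\inf_tq_t(x)=0$, and so $p_0(x)\le A(x)$, for almost every escaping $x$. The TV distance is the mass of the positive part of $\hat p_1-p_1$. A change of variables therefore gives
\[
\TV(p_1,\hat p_1)=\int_{\text{escaping}}p_0\,dx+\int_{\text{surviving}}(p_0-q_1)_+\,dx\le\int A\,dx. \qedhere
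\]
\end{proof}

\subsection{The Wave Equation}

We use the following case of \'Asgeirsson's theorem \citep[see][Section~7.3]{horm}. Let $Q(y,z)$ be a continuous distributional solution of $\Delta_yQ=\Delta_zQ$ near $\{(y,z)\in\R^2\times\R^2:|y|+|z|\le R\}$. Then the mean of $Q(y,0)$ over $|y|=R$ equals the mean of $Q(0,z)$ over $|z|=R$. The continuous case follows from the smooth one by mollification.

\begin{proof}[Proof of Proposition~\ref{prop:wave}]
Let $\mu(\theta)$ be any of the three affine families \eqref{eq:three}. By exactness,
\[
\cR(u_\theta,\mu(\theta))=\min_{w\in\cV}\cR(w,\mu(\theta)).
\]
This is a real-valued infimum of affine functions of $\theta$. It is thus concave, locally Lipschitz, and differentiable almost everywhere. The affine function $\theta'\mapsto\cR(u_\theta,\mu(\theta'))$ touches it from above at $\theta$. At points of differentiability, its $j$th partial derivative is therefore $\cR(u_\theta,\partial_j\mu)$.

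Put $G_i(\theta)=\cR(u_\theta,\mu_i(\theta))$. Applying the preceding paragraph to the three families and subtracting, we find that $G_0,G_1,G_2$ are locally Lipschitz and
\[
\partial_jG_i(\theta)=\cR(u_\theta,\nu_{ij})\quad\text{almost everywhere}.
\]
By \eqref{eq:sym},
\[
\partial_1G_0=\partial_0G_1,\qquad \partial_2G_0=\partial_0G_2,\qquad \partial_1G_1+\partial_2G_2=\partial_0G_0 .
\]
These identities also hold in distributions, so
\[
(\partial_1^2+\partial_2^2)G_0=\partial_0(\partial_1G_1+\partial_2G_2)=\partial_0^2G_0 .
\]
The function $g$ is an affine function minus $G_0$. It is therefore convex and satisfies \eqref{eq:wave}.

Apply \'Asgeirsson's theorem to $Q(y,z)=g(z^{(1)},y^{(1)},y^{(2)})$ with $R=2\rho<a$. This gives
\begin{equation}\label{eq:asg}
\avg g(0,2\rho\sin\varphi,2\rho\cos\varphi)\,d\varphi=\avg g(2\rho\cos\varphi,0,0)\,d\varphi .
\end{equation}
Finally, let $|\theta|<a/2$. We have $2\mu_0(\theta)=\alpha_0+\mu_0(2\theta)$. Exactness at $\mu_0(\theta)$, and then at $\mu_0(2\theta)$, yields
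\[
\cR(u_\theta,\alpha_0)-\cR(u,\alpha_0)\le\cR(u,\mu_0(2\theta))-\cR(u_\theta,\mu_0(2\theta))\le g(2\theta).
\]
Together with \eqref{eq:asg}, this proves \eqref{eq:mean}.
\end{proof}

\subsection{Construction of the Couplings}

At a fixed time $t$ we describe an endpoint pair by
\[
m=(1-t)x_0+tx_1,\qquad y=x_1-x_0 .
\]
This change of variables preserves volume, and $x_0=m-ty$. For straight paths we need to prescribe the density and the flux at time $t$ without changing the source.

\begin{lemma}\label{lem:lift}
Fix a cube, and let $t\in[1/4,3/4]$. Consider smooth $A:\R^d\to\R$ and $V:\R^d\to\R^d$ supported in the cube, with
\[
\int A\,dx=0,\qquad\int xA\,dx=0,\qquad\int V\,dx=0 .
\]
There is a linear map $(A,V)\mapsto T[A,V]$ into smooth signed densities in $(m,y)$ such that $\int T\,dy=A$, $\int yT\,dy=V$, and the $x_0$-marginal of $T$ is zero. Moreover, $T$ is supported in a fixed compact set and $\|T\|_\infty\le C(\|A\|_\infty+\|V\|_\infty)$. The set and the constant depend only on the cube and $d$.
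\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\R^d)$ be even with integral one. The function
\[
T_0(m,y)=A(m)\chi(y)-V(m)\cdot\nabla\chi(y)
\]
has density $A$ and flux $V$. Its $x_0$-marginal is
\[
F(x)=t^{-d}\int\Big[A(m)\chi\Big(\frac{m-x}t\Big)-V(m)\cdot(\nabla\chi)\Big(\frac{m-x}t\Big)\Big]dm .
\]
Thus $F$ is supported in a fixed cube, and $\|F\|_{C^2}\le C(\|A\|_\infty+\|V\|_\infty)$. Also $\int F=\int A=0$ and $\int xF=\int xA-t\int V=0$.

A smooth function of integral zero supported inside a cube can be written as $F=\sum_i\partial_iF_i$, with smooth $F_i$ supported inside that cube. To do so, subtract from $F$ its integral over $x^{(1)}$ times a fixed bump in $x^{(1)}$ of integral one. Take the primitive of the difference in $x^{(1)}$, and repeat with the subtracted term in the remaining coordinates. This construction is linear and bounded in $C^2$. Since $\int F_i=-\int x^{(i)}F=0$, we may apply it again to obtain $F=\sum_{i,j}\partial_i\partial_jF_{ij}$.

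Now put
\[
T_1(m,y)=t^{-2}\sum_{i,j}\partial_{y^{(i)}}\partial_{y^{(j)}}\big[F_{ij}(m-ty)\chi(y)\big].
\]
As a sum of second derivatives in $y$, it has zero density and zero flux. It equals $F(x_0)\chi(y)$ plus functions of $x_0$ multiplied by derivatives of $\chi(y)$. Its $x_0$-marginal is therefore $F$. Take $T=T_0-T_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Fix $t\in[1/4,3/4]$ and omit it from the notation. Let $p$ and $u$ be given by \eqref{eq:base}. Put $k=\omega/\sigma$, $h(x)=H(x/\sigma)$, and
\[
f_0=h\,n_1,\qquad f_1=h\cos(kx^{(1)})\,n_1,\qquad f_2=h\sin(kx^{(1)})\,n_1 .
\]
In each setting we verify the hypotheses of Proposition~\ref{prop:wave}, with a radius $a$ independent of $t$ and $k$. We also establish two further facts:
\begin{itemize}
\item[(P1)] $\cR(u_\theta,\alpha_0)-\cR(u,\alpha_0)=\cR(u_\theta,\pi_*)-\cR(u,\pi_*)$ for $|\theta|<a$;
\item[(P2)] the function $c\mapsto g(c,0,0)$ on $(-a,a)$ does not depend on $k$.
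\end{itemize}

\emph{Step 1: setting (I).} Choose $\bar H=\prod_i\bar H_i$, where $\bar H_i\in C_c^\infty(\R)$ equals one on the support of $H_i$. Take $\bar H_2$ even, and adjust it outside that support so that its standard Gaussian mean is zero. Set
\[
\psi_0=1,\qquad\psi_1=\bar H(x/\sigma)\cos(kx^{(1)}),\qquad\psi_2=\bar H(x/\sigma)\sin(kx^{(1)}).
\]
Then $\psi_if_j=\psi_jf_i$ and $\psi_1f_1+\psi_2f_2=\psi_0f_0$.

Integrating first in $x^{(2)}$ shows that $\int p\psi_if_j=0$ for all $i,j$. In the same way, $\int p\psi_i=0$ and $\int xp\psi_i=0$ for $i=1,2$. Since $u$ is linear, $\int p\psi_iu=0$ as well. Lemma~\ref{lem:lift} allows us to define
\[
\alpha_0=\pi_*,\qquad\alpha_i=T[p\psi_i,p\psi_iu]\quad(i=1,2),\qquad\nu_{ij}=T[0,p\psi_if_j].
\]
Linearity gives \eqref{eq:sym}, and $\mu_i(\theta)$ has density $p\psi_i$ and flux $p\psi_iu_\theta$.

All the perturbations are bounded uniformly in $t$ and $k$. They have zero first marginal and are supported in one compact set, on which the density of $\pi_*$ is bounded below. For small $a$ and $\beta$, independent of $t$ and $k$, the measures \eqref{eq:three} are therefore admissible and have marginal field $u_\theta$. Property (P1) holds because $\alpha_0=\pi_*$. Property (P2) holds because $f_0$ and $\nu_{00}$ do not depend on $k$.

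\emph{Step 2: the measures in setting (II).} Let $P$ and $K$ be the densities of $\cN(0,b^2I)$ and $\cN(0,\gamma^2I)$, so that $p=K*P$. For a trigonometric polynomial $\psi$ in $x^{(1)}$, define $\widetilde\psi$ by the linear rule
\[
e^{i\ell x^{(1)}}\longmapsto e^{\ell^2\gamma^2/(2q)}\,e^{i\ell m^{(1)}/q},\qquad q=b^2/\sigma^2 .
\]
Under $\pi_*$, the law of $m$ given $X_t=x$ is $\cN(qx,q\gamma^2I)$. Hence $K*(P\widetilde\psi)=p\psi$.

For two such polynomials $\psi$ and $\chi$, put
\[
F=\widetilde\chi+\sigma\dot\sigma\,\widetilde{(\psi')}-b\dot b\,(\widetilde\psi)' .
\]
Given $\Lambda>0$, define a signed measure, linear in $(\psi,\chi)$, by
\[
S[\psi,\chi](dm,dy)=\sum_\pm\frac12\Big(\widetilde\psi(m)\pm\frac{F(m)}\Lambda\Big)P(m)\,dm\ \delta_{(\dot b/b)m\pm\Lambda n_1}(dy).
\]
Its density at time $t$ is $p\psi$. To compute its flux, use $(\dot b/b)mP=-b\dot b\,\nabla P$ and $\sigma\dot\sigma=b\dot b+\gamma\dot\gamma$. The term $\dot\gamma Z$ contributes $-\gamma\dot\gamma\nabla(p\psi)$, so the flux is
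\begin{align*}
K*\Big(P\big[(\dot b/b)m\widetilde\psi+Fn_1\big]\Big)-\gamma\dot\gamma\nabla(p\psi)
&=-\sigma\dot\sigma\nabla(p\psi)+p(\chi+\sigma\dot\sigma\psi')n_1\\
&=p\psi u+p\chi n_1 .
\end{align*}

Take $(\psi_0,\psi_1,\psi_2)=(1,\cos kx^{(1)},\sin kx^{(1)})$ and set
\[
\alpha_i=S[\psi_i,0],\qquad\nu_{ij}=S[0,\psi_i\psi_j].
\]
Then \eqref{eq:sym} holds, and $\mu_i(\theta)$ has density $p\psi_i$ and flux $p\psi_iu_\theta$. Choose $\beta$ so small that $1+\beta\widetilde\psi_i\ge1/2$ for $i=1,2$. Then choose $\Lambda$ so large that the measures \eqref{eq:three} are positive for $|\theta|<6$. They have Gaussian tails, so they are multiples of admissible couplings. We apply Proposition~\ref{prop:wave} with $a=1$.

\emph{Step 3: (P1) and (P2) in setting (II).} Since $\Lambda$ depends on $k$, we must show that it does not affect excess risks. For $|c|<1$ write $\bar c=(c,0,0)$. Let $\pi_c$ be obtained from $\pi_*$ by adding $cn_1$ to $y$ while keeping $m$ fixed. Both $\pi_c$ and $\mu_0(\bar c)$ have density $p$ and marginal field $u+cn_1$.

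For $|\theta|<1$ and $|z|<1$, the measure
\[
N(\theta,z)=(1+z)\pi_c+(1-z)\mu_0(\bar c)+\mu_0(3\theta-2\bar c)
\]
is three times an admissible coupling, with density $3p$ and flux $3pu_\theta$. It is affine in $(\theta,z)$. By exactness, $\cR(u_\theta,N(\theta,z))$ is concave, and hence continuous. It has the form $A_0(\theta)+zA_1(\theta)$, where
\[
A_1(\theta)=\cR(u_\theta,\pi_c)-\cR(u_\theta,\mu_0(\bar c)).
\]
After mollification in $\theta$, the Hessian is negative semidefinite and its $zz$ entry is zero. Its mixed $z\theta$ entries must then vanish. It follows that $A_1$ is constant on the unit ball, that is,
\[
\cR(u_\theta,\mu_0(\bar c))-\cR(u,\mu_0(\bar c))=\cR(u_\theta,\pi_c)-\cR(u,\pi_c).
\]
Taking $c=0$ gives (P1). Taking $\theta=\bar c$ gives $g(\bar c)=\cR(u,\pi_c)-\cR(u+cn_1,\pi_c)$, which proves (P2).

\emph{Step 4: conclusion.} By \eqref{eq:mean} and (P1), for $2\rho\sigma<a$,
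\[
\avg\Delta_t\big(\rho\sin(\omega\,\cdot+\varphi)\big)\,d\varphi\le\max_{|c|\le2\rho\sigma}g(c,0,0).
\]
By (P2), the right side does not depend on $\omega$. It tends to zero with $\rho$, because $g$ is continuous and $g(0)=0$. This proves (a).

For (b), let $0\le c'<c<a$. The function
\[
z\longmapsto\cR(u+cf_0,\mu_0(z,0,0))-\cR(u+c'f_0,\mu_0(z,0,0))
\]
is affine. By exactness it is nonpositive at $z=c$ and nonnegative at $z=c'$. It is therefore nonnegative at $z=0$. By (P1), claim (b) holds with $c_0=a/(2\max_t\sigma_t)$.
\end{proof}

\subsection{Failure of Exact Losses}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
We may assume $\eta<1$. In the coordinate $\xi=x/\sigma_t$, the true flow is stationary with law $\cN=\cN(0,I)$.

\emph{The envelope.} In setting (I), take $H_i=1$ on $[-L-1,L+1]$ for $i\ne2$, and $H_2(z)=\operatorname{sign}z$ for $1/L\le|z|\le L$. Choose $L$ so large that
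\[
W=\{\xi:\max_i|\xi^{(i)}|\le L,\ |\xi^{(2)}|\ge1/L\}
\]
satisfies $\cN(W)\ge1-\eta/2$. In setting (II), take $W=\R^d$.

\emph{The risk.} Define
\[
\Phi_t(\rho)=\sup_{\omega=1,2,\dots}\ \avg\Delta_t\big(\rho\sin(\omega\,\cdot+\varphi)\big)\,d\varphi .
\]
This function is measurable in $t$, and $\Phi_t(1/j)\to0$ as $j\to\infty$ by Proposition~\ref{prop:blind}(a). By Egorov's theorem, the convergence is uniform on a set $\mathcal I\subset[1/4,1/2)$ of positive measure. We can thus choose $\rho=1/j$ so that both $\rho\max_t\sigma_t$ and $\int_{\mathcal I}\Phi_t(\rho)\,dt$ are as small as we wish.

For $t\in\mathcal I$, let $v_t=u_t^F$ with $F=\rho\sin(\omega\,\cdot+\varphi)$. At all other times let $v_t=u_t$. By Tonelli's theorem, for every integer $\omega\ge1$ there is a phase $\varphi$ for which the integrated excess risk is at most $\int_{\mathcal I}\Phi_t(\rho)\,dt$.

\emph{The generated law.} Only $\xi^{(1)}$ moves under $v$. It cannot cross a zero of the sine, so it moves by at most $\pi/\omega\le1$ when $\omega\ge4$. For a trajectory starting in $W$, the phase $\vartheta=\omega\xi^{(1)}+\varphi$ therefore satisfies
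\[
\dot\vartheta=\pm\,\omega\rho\,\mathbf 1_{\mathcal I}(t)\sin\vartheta ,
\]
with a fixed sign. The flow multiplies $|\tan(\vartheta/2)|$ by $e^{\pm\omega\rho|\mathcal I|}$.

Let $E_\delta=\{|\sin\vartheta|\le\delta\}$. Outside this set, $\delta/2<|\tan(\vartheta/2)|<2/\delta$. Once $e^{\omega\rho|\mathcal I|}\ge4/\delta^2$, the flow maps $W\setminus E_\delta$ into $E_\delta$.

The set $E_\delta$ has period $\pi/\omega\le\pi$ in $\xi^{(1)}$ and fills a fraction at most $\delta$ of each period. Hence $\cN(E_\delta)\le C\delta$ for an absolute constant $C$. Comparing the two laws on $E_\delta$ gives
\[
\TV(p_1,\hat p_1)\ge\cN(W)-2\cN(E_\delta)\ge1-\eta/2-2C\delta .
\]
Choose $\delta$ small, then $\omega$ large, and then $\varphi$ as above.

For later use we record two features of this construction. First, the envelope depends only on $\eta$ and $d$, and the excess risk can afterwards be made smaller than any prescribed positive number. Second, if $\omega$ is chosen twice as large, the TV bound holds for every phase and every amplitude in $[\rho/2,\rho]$.
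\end{proof}

\subsection{The Stop-Gradient Update}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Conditioning \eqref{eq:est2} on $(t,X_t)$ replaces $v-U$ by $e$. Both $pe$ and $\dv(pe)=pr$ are integrable, and $\dv w$ is bounded with bounded gradient. Integration by parts gives
\[
-\int p\,e\cdot\nabla(\dv w)\,dx=\int p\,r\,\dv w\,dx ,
\]
which proves \eqref{eq:B}.

For a bridge, let $p^c$ be the conditional Gaussian density. Then $pe=\int p^c(v-u^c)\,d\pi$ and $p^cr^c=\dv(p^c(v-u^c))$. We may differentiate under the integral, because the kernel is Gaussian and $X_1-X_0$ is integrable. Thus $\E[r^c\mid t,X_t]=r_t(X_t)$, and \eqref{eq:est1} has the same mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
The tempered distribution $\dv J$ satisfies
\[
\partial_\tau(\dv J)=(\lambda\Delta-1)(\dv J)+\dv(p\xi).
\]
Let $\Gamma_h$ be the density of $\cN(0,2hI)$. Since $J$ and $p\xi$ are integrable, the Fourier transform in $x$ turns this equation into a scalar linear ODE at each frequency. Solving it gives
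\begin{equation}\label{eq:duh}
\dv J^\tau=e^{-\tau}\,\dv(\Gamma_{\lambda\tau}*J^0)+\int_0^\tau e^{-z}\,\dv\big(\Gamma_{\lambda z}*(p\xi^{\tau-z})\big)\,dz .
\end{equation}

For every vector $a$, rotation invariance gives $\int|a\cdot\nabla\Gamma_h|\,dx=|a|/\sqrt{\pi h}$. Consequently, every integrable vector field $V$ satisfies
\[
\|\dv(\Gamma_h*V)\|_{L^1}\le\iint|V(y)\cdot\nabla\Gamma_h(x-y)|\,dx\,dy=\frac{\|V\|_{L^1}}{\sqrt{\pi h}} .
\]
Apply this to \eqref{eq:duh} and integrate over $t$. Since $\int_0^\infty e^{-z}(\pi\lambda z)^{-1/2}dz=\lambda^{-1/2}$, we obtain \eqref{eq:heat}. The TV bound follows from Lemma~\ref{lem:tv}.

A fixed field $v$ is a stationary solution with $\xi=\cG(v)$. Letting $\tau\to\infty$ in \eqref{eq:heat} proves \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Since $\dv e=r-e\cdot s$, completing the square gives
\begin{equation}\label{eq:sq}
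B(e,e)=\E\big[|e|^2+\lambda r^2-\lambda r\,e\cdot s\big]
=\E\Big[\Big|e-\frac{\lambda r s}2\Big|^2+\lambda\Big(1-\frac{\lambda|s|^2}4\Big)r^2\Big].
\end{equation}
This proves that the left side of \eqref{eq:coef} is at least the right side.

For the converse, fix $(t_0,x_0)\in O$. Rotate the coordinates so that $s_{t_0}(x_0)=S\,n_1$ with $S\ge0$, and let $n_2$ be the second basis vector. Put $A=\lambda_{t_0}S/2$. Take a nonzero $\chi\in C_c^\infty(O)$ supported near $(t_0,x_0)$, and set
\[
\Psi=k^{-1}\chi\sin(kx^{(2)}),\qquad pe=A\,(\partial_2\Psi\,n_1-\partial_1\Psi\,n_2)+\Psi\,n_2 .
\]
The first term in $pe$ is divergence free. Thus, uniformly as $k\to\infty$,
\[
r=\frac{\partial_2\Psi}p=\frac{\chi\cos(kx^{(2)})}p+O(k^{-1}),\qquad e=A\,r\,n_1+O(k^{-1}).
\]
Let $k\to\infty$, and then shrink the support of $\chi$ to $(t_0,x_0)$. By continuity of $\lambda$ and $s$, the ratio $B(e,e)/\E r^2$ tends to
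\[
A^2+\lambda_{t_0}-\lambda_{t_0}AS=\lambda_{t_0}(1-\lambda_{t_0}S^2/4).
\]
This proves \eqref{eq:coef}.

In a linear model, the derivative of $\frac12|\theta|^2$ during training is $-B(e,e)$, where $e=v_\theta-u$. It is nonpositive by \eqref{eq:sq} if $\lambda|s|^2\le4$ on $O$. Otherwise \eqref{eq:coef} provides a feature $w$ with $B(w,w)<0$. The model $u+\theta w$ then obeys $\dot\theta=|B(w,w)|\,\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Fix $\theta^\circ\in\Theta$, with error $e^\circ$. Let $e$ and $r$ correspond to any $\theta\in\Theta$. Pointwise,
\[
r\,e\cdot s\le\tfrac23r^2+\tfrac38|s|^2|e|^2,\qquad\lambda|s|^2\le2+(\lambda|s|^2-2)_+ .
\]
The first equality in \eqref{eq:sq} therefore gives
\[
B(e,e)\ge\tfrac14\E|e|^2+\tfrac13\E[\lambda r^2]-\zeta .
\]
Put $\mathcal A=\E[|e^\circ|^2+3\lambda(\dv e^\circ)^2]$. By Young's inequality,
\[
B(e,e^\circ)\le\tfrac14\E|e|^2+\tfrac1{12}\E[\lambda r^2]+\mathcal A .
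\]
Subtracting, we obtain
\begin{equation}\label{eq:coer}
\tfrac14\E[\lambda r^2]\le B(e,e-e^\circ)+\mathcal A+\zeta .
\end{equation}

Let $h=D/(G\sqrt n)$. Projection onto $\Theta$ does not increase the distance to $\theta^\circ$, so
\[
2h\,g_k\cdot(\theta_k-\theta^\circ)\le|\theta_k-\theta^\circ|^2-|\theta_{k+1}-\theta^\circ|^2+h^2|g_k|^2 .
\]
By Proposition~\ref{prop:mean}, the conditional mean of $g_k\cdot(\theta_k-\theta^\circ)$ is $B(e_{\theta_k},e_{\theta_k}-e^\circ)$. Summing over $k$ and taking expectations gives
\[
\frac1n\sum_{k=1}^n\E\,B(e_{\theta_k},e_{\theta_k}-e^\circ)\le\frac{DG}{\sqrt n}.
\]
The residual is affine in $\theta$. By \eqref{eq:coer} and convexity, the mean of $\frac14\E[\lambda r_{\bar\theta}^2]$ over the samples is at most $\mathcal A+\zeta+DG/\sqrt n$. Lemma~\ref{lem:tv} and the Cauchy--Schwarz inequality give
\[
\TV(p_1,\hat p_1)^2\le\tfrac14\E[\lambda r_{\bar\theta}^2]\int_0^1\frac{dt}{\lambda_t},
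\]
which proves the first claim.

For the second, put $S=\sqrt d+\kappa$. Then $\lambda_t|s_t(X_t)|^2=2|\E[Z\mid X_t]|^2/S^2$. Let $Y=(|Z|-S)_+$. By conditional Jensen and $S\ge1$,
\[
\E(\lambda|s|^2-2)_+^2\le4\,\E(|Z|^2/S^2-1)_+^2\le4\,\E(2Y+Y^2)^2 .
\]
Gaussian concentration gives $\Pr(Y>y)\le e^{-\kappa^2/2}e^{-y^2/2}$ for $y\ge0$. Integrating this tail,
\[
\E(2Y+Y^2)^2\le\big(16+12\sqrt{\pi/2}\big)e^{-\kappa^2/2}\le36e^{-\kappa^2/2}.
\]
The bound on $\zeta$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Separation}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Assume $\eta<1$. Use the envelope $H$ and the set $\mathcal I\subset[1/4,1/2)$ from the proof of Theorem~\ref{thm:nogo}, with $\eta/2$ in place of $\eta$. At time $t$, let $v_\theta$ be the field $u_t^F$ of \eqref{eq:pert} with
\[
F=\theta\rho\,\mathbf 1_{\mathcal I}(t)\sin(\omega\,\cdot+\varphi)+(1-\theta)\,\epsilon\,\mathbf 1_{[1/2,3/4]}(t),
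\qquad0<\rho\le\epsilon\le c_0 .
\]
The fields $v_{\rm g}$ and $v_{\rm b}$ are the cases $\theta=0$ and $\theta=1$. Below, $C$ depends only on $H$, $d$, $\gamma$, and $\lambda$.

\emph{Part (b).} We have $|e_\theta|\le C\epsilon$ for all $\theta$, and $|\dv e_\theta|\le C\epsilon$ for $\theta=0$. Since $\E|s|^2\le C$, also $\zeta\le C\epsilon^2$. The feature $v_{\rm b}-v_{\rm g}$ is bounded with all its spatial derivatives and vanishes for $t\notin[1/4,3/4]$. Hence $G<\infty$ for every choice of $\rho$, $\omega$, and $\varphi$. Theorem~\ref{thm:sgd} gives
\[
\limsup_{n\to\infty}\E\,\TV(p_1,\hat p_1)^2\le C\epsilon^2 .
\]
Thus (b) holds once $\epsilon$ is small, regardless of the remaining parameters.

\emph{Part (a).} In the coordinate $\xi=x/\sigma_t$, let $\Psi_\theta$ be the flow of $v_\theta$ over $[1/2,3/4]$. It is a bijection of $\R^d$. Lemma~\ref{lem:tv}, applied without the oscillation, gives $\TV((\Psi_\theta)_\#\cN,\cN)\le C\epsilon$. Fix $\epsilon$ so small that this is at most $\eta/2$ and that (b) holds.

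By strict exactness,
\[
\mathcal E:=\int_{1/2}^{3/4}\Delta_t(\epsilon/2)\,dt>0 .
\]
By Proposition~\ref{prop:blind}(b), every $v_\theta$ with $\theta\le1/2$ has excess risk at least $\mathcal E$. Choose $\rho\le\epsilon$, $\omega$, and $\varphi$ as in the proof of Theorem~\ref{thm:nogo}, so that $v_{\rm b}$ has excess risk less than $\min\{\mathcal E,1\}$. Take $\omega$ large enough that the TV bound there holds for all amplitudes in $[\rho/2,\rho]$.

Any member whose excess risk is at most that of $v_{\rm b}$ then has $\theta>1/2$. Its law $\nu$ at time $1/2$, in the coordinate $\xi$, satisfies $\TV(\nu,\cN)\ge1-\eta/2$. Since TV is invariant under bijections,
\[
\TV(p_1,\hat p_1)=\TV((\Psi_\theta)_\#\nu,\cN)\ge\TV(\nu,\cN)-\TV((\Psi_\theta)_\#\cN,\cN)\ge1-\eta . \qedhere
\]
\end{proof}

\end{document}
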